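\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MC}{\mathcal{M}^{\mathbb{C}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ED}{\mathsf{ED}}
\DeclareMathOperator{\gED}{\mathsf{gED}}
\DeclareMathOperator{\Sym}{\mathsf{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
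\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\V}{V}

\begin{document}
\title[Euclidean distance degree and NP-hardness]{Euclidean distance degree and NP-hardness\\ in manifold optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a large Euclidean distance degree forces quadratic optimization over a manifold to be intractable. For any nonsingular irreducible variety in $\RR^n$ that has degree at most $d$, or a parameterization of degree at most $d$, the generic Euclidean distance degree lies between $2^\kappa$ and $(nd)^{\poly(\kappa)}$, where $\kappa$ is the number of Boolean variables that quadratic optimization over the variety can encode. We deduce that unconstrained quadratic optimization is NP-hard, under randomized reductions, over \emph{every} explicitly given family of rationally parameterized varieties with exponentially large Euclidean distance degree. This establishes a link between Euclidean distance degree and tractability suggested by Lai, Lim, and Ye. It also shows that hardness can be read off from Betti numbers, whatever explicit model is used for the manifold.
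\end{abstract}

\maketitle

\section{Euclidean distance degree}\label{sec:ed}

Let $\M \subseteq \RR^n$ be an irreducible real affine variety of dimension $m$, $0<m<n$, and let its complex locus $\MC$ be its Zariski closure in $\CC^n$. By a \emph{stationary point} of a polynomial $q$ we mean a nonsingular point of $\MC$ at which $dq$ vanishes on the tangent space. The \emph{Euclidean distance degree} $\ED(\M)$ of \cite{DHOST} counts the stationary points of $\delta_A(X) = \frac12\sum_i (X_i-A_i)^2$ for a generic $A$. The \emph{generic Euclidean distance degree} $\gED(\M)$ counts those of a generic polynomial of degree two. Equivalently, it is the Euclidean distance degree after a generic linear change of coordinates. In both cases the stationary points are nondegenerate by Sard's theorem. As nondegenerate stationary points survive small perturbations,
\begin{equation}\label{eq:edged}
\ED(\M) \le \gED(\M).
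\end{equation}

Lai, Lim, and Ye \cite{LLY25} found that the Euclidean distance degrees of the Grassmann, Stiefel, and flag manifolds are binomial coefficients, powers of two, and multinomial coefficients respectively. They read the size of these numbers as a sign that optimization over the three manifolds is difficult, while pointing out in their conclusion that no definitive link between $\ED(\M)$ and tractability was known. Their own examples show the obstacle. A large $\ED(\M)$ rules out one algorithm, that of listing all stationary points, and it does not even make the nearest point problem hard: on these manifolds a single eigenvalue or singular value decomposition solves it.

We will prove that their reading is nevertheless correct, and for a general reason. If $\delta_A$ has a very large number of complex stationary points, then there are \emph{other} real quadratic functions whose minima over $\M$ encode arbitrary instances of max-cut. No symmetry of $\M$ is needed. The statement resembles the Sauer--Shelah lemma \cite{Sauer}, in that a single large count forces the presence of a large Boolean cube.

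\subsection*{Prior works and contributions}
Unconstrained quadratic optimization is known to be NP-hard over the orthogonal group \cite{Nemirovski}, the Grassmannian \cite{LLY24}, and the Stiefel and flag manifolds \cite{LLT}. More recent works treat special classes of objectives on these manifolds \cite{Shu, TKLL}. Each of these reductions is built for a particular matrix model. On the tractable side are the varieties cut out by a bounded number of quadrics \cite{Barvinok, GP}. It is also well understood that \emph{small} degrees lead to efficient algorithms; see for instance \cite{SS}, where, under a smoothness assumption, the running time is polynomial in the polar degrees. Our contribution is the opposite implication. To our knowledge it is the first result that derives hardness for an arbitrary given family of manifolds from the size of its Euclidean distance degree.

Several ingredients are borrowed. Lemma~\ref{lem:birch} is the diagonalization method of Birch \cite{Birch}. The cubic $\sum w_{ij}u_iu_j$ in Proposition~\ref{prop:cube} is the one used by Nesterov \cite{Nesterov} on the sphere. The tangent space argument in Lemma~\ref{lem:slice} is of the kind used to bound slice rank in \cite{AKZ, CM}, and Lemma~\ref{lem:lld} is due to Bre\v{s}ar and \v{S}emrl \cite{BS}. Our count of stationary points uses a theorem of Maxim, Rodriguez, Wang, and Wu \cite{MRWW}. The main new geometric step is in Section~\ref{sec:quad}. A classical theorem of Maschke, Pick, and Berwald \cite{NS} says that a nondegenerate hypersurface with vanishing cubic form is a quadric. We show that if the third derivative of a function vanishes at each point on a subspace of codimension $r$, then its graph is an envelope of a family of quadrics with $O(r^3)$ parameters. Results in a related spirit for quartic polynomials over finite fields are in \cite{HS}.

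\subsection*{Notations and conventions}
A \emph{quadratic} is a polynomial of degree at most two. We identify quadratic and cubic forms with symmetric bilinear and trilinear forms, so that $Q(x)=Q(x,x)$ and $C(x)=C(x,x,x)$, and write $\Sym^2(V^*)$ for the quadratic forms on $V$. Tangent spaces are denoted $\TT_aY$. The derivative of a vector-valued function $H$ along a tangent vector or vector field $\xi$ is denoted $\xi H$. The degree of a reducible variety is the sum of the degrees of all its irreducible components. A rational map has \emph{degree at most $d$} if it can be written as $(\varphi_1/\varphi_0,\dots,\varphi_n/\varphi_0)$ with polynomials $\varphi_i$ of degree at most $d$. We call $\M$ \emph{nonsingular} if all its points are nonsingular points of $\MC$.

\section{Manifold optimization}\label{sec:man}

The usual way to prove that quadratic optimization over $\M$ is hard is to make it reproduce quadratic optimization over $\{-1,1\}^k$. We give this property a name.

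\begin{definition}\label{def:cube}
The variety $\M$ \emph{emulates the $k$-cube} if for every $\eta>0$ there are a real quadratic $p$ on $\RR^n$ and an affine map $\pi:\RR^n\to\RR^k$ such that
\begin{equation}\label{eq:emulate}
\Bigl\lvert \inf_{\M}\,(p+g\circ\pi) - \min_{\{-1,1\}^k} g \Bigr\rvert \le \eta
\end{equation}
for every quadratic $g$ on $\RR^k$ with coefficients in $[-1,1]$. The \emph{cube number} $\kappa(\M)$ is the largest $k\ge0$ for which this holds.
\end{definition}

Taking $g(u)=\sum_{\{i,j\}\in E}u_iu_j$, we see that quadratic optimization over $\M$ contains max-cut on every graph with $\kappa(\M)$ vertices. The proof of Proposition~\ref{prop:lower} will show that for small $\eta$ the set $\pi(\M)$ meets every open orthant, so $\kappa(\M)\le n$. A generic plane curve of degree $d$ therefore has $\kappa\le2$, whereas its Euclidean distance degree is $d^2$. Any comparison of the two numbers must thus involve some notion of degree. The degree of $\MC$ alone would not serve, as it is exponentially large for most matrix manifolds, and so we also allow parameterizations.

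\begin{definition}
An integer $d\ge2$ is a \emph{presentation degree} of $\M$ if there are an irreducible variety $Y\subseteq\CC^N$ of degree at most $d$, for some $N$, and a dominant rational map $\varphi:Y\dashrightarrow\MC$ of degree at most $d$.
\end{definition}

One may take $Y=\MC$, or take $Y=\CC^N$ and $\varphi$ a parameterization. Our main result, Theorem~\ref{thm:main}, is that there is an absolute constant $c$ such that every nonsingular $\M$ with presentation degree $d$ satisfies
\begin{equation}\label{eq:main}
2^{\kappa(\M)} \le \gED(\M) \le (nd)^{c(\kappa(\M)+1)^{48}}.
\end{equation}
The upper bound holds for singular $\M$ too. We have not tried to optimize the exponent; what matters is that it is polynomial in $\kappa(\M)$ and independent of the dimension. To speak of NP-hardness we also need to say how a family of varieties is given.

\begin{definition}\label{def:explicit}
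A family $\M_\nu\subseteq\RR^{n}$, $\nu\in\mathbb{N}$, of dimensions $m=m(\nu)$ and with $n=n(\nu)$, is \emph{explicit} if it comes with
\begin{enumerate}[\upshape (i)]
\item integer polynomials whose real zero set is $\M_\nu$ and whose Jacobian has rank $n-m$ at a generic point of $\M_\nu$;
\item integer polynomials $\varphi_0,\dots,\varphi_n$ defining a dominant rational map $\CC^N\dashrightarrow\MC_\nu$.
\end{enumerate}
We require that $n$, $N$, the number of polynomials, their degrees, and the bit lengths of their coefficients be at most $\poly(\nu)$, and that one polynomial-time algorithm compute $m,n,N$ from $\nu$ and evaluate the polynomials at rational points.
\end{definition}

The usual matrix models of the Grassmann and Stiefel manifolds are explicit, with $\varphi$ given by the Cayley transform. In Theorem~\ref{thm:np} we show that quadratic optimization is NP-hard, under randomized reductions, over any explicit family with $\ED(\M_\nu)\ge2^{\nu^\delta}$ for some $\delta>0$.

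\section{Cube number of a curved manifold}\label{sec:cube}

For $k\ge1$ we fix, for the rest of the article,
\[
K \coloneqq \binom{k^2+k+1}{2},\qquad J\coloneqq\binom{K+1}{2}=O(k^8).
\]
Let $(x,y,z)\in\CC^m\times\CC\times\CC^{n-m-1}$ be linear coordinates on $\CC^n$. A nonsingular point $a\in\MC$ is \emph{regular} if $x$ is a system of local coordinates on $\MC$ at $a$. Near such a point $\MC$ is a graph $y=f(x)$, $z=h(x)$. We write $f(a)$, $\nabla f(a)$, and $H(a)$ for the value, gradient, and Hessian of $f$ at $x(a)$. These are regular functions on the Zariski open set of regular points. We write $Q=\frac12H(a)$ and $C$ for the quadratic and cubic terms in the Taylor expansion of $f$.

\begin{definition}\label{def:curved}
The variety $\M$ is \emph{$k$-curved} if, for some linear coordinates and some regular point $a$, we have $\rank H(a)\ge2(K+J)$ and there are $v_1,\dots,v_K\in\CC^m$ for which the $J$ linear forms $C(v_i,v_j,\cdot\,)$, $i\le j$, are linearly independent.
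\end{definition}

This is a Zariski open condition on the coordinates and the point. So if it holds at all, it holds for generic real coordinates and a generic $a\in\M$. In this section we show that a $k$-curved variety emulates the $k$-cube.

\begin{lemma}\label{lem:birch}
Let $C$ be a cubic form on a real inner product space of dimension $K$. Then there are orthonormal vectors $\alpha_1,\dots,\alpha_k$ on whose span $C$ vanishes.
\end{lemma}
\begin{proof}
Choose successively orthonormal vectors $e_1,\dots,e_{k^2+k}$ with $C(e_i,e_j,e_l)=0$ whenever $i\le j<l$. Each $e_l$ is subject to $l-1+\binom l2<K$ linear conditions, so this is possible. Divide these vectors into $k$ consecutive blocks of length $k+1$. If $\alpha_i$ lies in the span of the $i$th block, then $C(\alpha_i,\alpha_j,\alpha_l)=0$ for $i\le j<l$. Now choose $\alpha_k,\dots,\alpha_1$ in this order. The linear conditions $C(\alpha_i,\alpha_l,\alpha_l)=0$, $l>i$, leave at least a plane for $\alpha_i$, and the odd function $C$ has a zero on the unit circle of this plane.
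\end{proof}

\begin{lemma}[Adapted coordinates]\label{lem:adapted}
Let $\M$ be $k$-curved. Then there are real affine coordinates $(x,y,z)$, with $x\in\RR^m=\RR^k\times\RR^{\binom k2}\times\RR^{m-k-\binom k2}$, and a number $B\ge2$ such that:
\begin{enumerate}[\upshape (i)]
\item\label{it:graph} For $\norm x\le1/B$ the point $(x,f(x),h(x))$ lies on $\M$, where
\[
\lvert f(x)-Q(x)-C(x)\rvert\le B\norm x^4,\qquad \norm{h(x)}\le B\norm x^2.
\]
Every point of $\M$ with $\norm x,\lvert y\rvert,\norm z\le1/B$ is of this form.
\item\label{it:def} The coefficients of $Q$ and $C$ are at most $B$ in absolute value, and $Q(x)\ge\norm x^2/B$ for all $x=(u,w,0)$.
\item\label{it:frame} For $x=(u,0,0)$ and $x'=(0,w,0)$, where $w=(w_{ij})_{i<j}$,
\[
Q(x)=\norm u^2,\qquad C(x)=0,\qquad 3C(x',x,x)=\sum_{i<j}w_{ij}u_iu_j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take real coordinates and a real point $a$ as in Definition~\ref{def:curved}. Move $a$ to the origin and subtract from $y$ and $z$ the linear parts of $f$ and $h$. After replacing $y$ by $-y$ if necessary, $Q$ is positive definite on some subspace of dimension $K+J$. The determinant of the $J\times J$ matrix
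\begin{equation}\label{eq:matrix}
\bigl[C(v_i,v_j,v'_l)\bigr]_{i\le j,\;l}
\end{equation}
is a nonzero polynomial in $v_1,\dots,v_K,v'_1,\dots,v'_J$. Perturbing a basis of the definite subspace, we obtain independent real vectors for which \eqref{eq:matrix} is invertible and $Q$ is positive definite on $L\oplus W$, where $L=\spn\{v_i\}$ and $W=\spn\{v'_l\}$.

Apply Lemma~\ref{lem:birch} to $L$ with the inner product $Q$. As \eqref{eq:matrix} is invertible, for $i<j$ there is a unique $\beta_{ij}\in W$ with
\[
3C(\beta_{ij},x,x)=Q(\alpha_i,x)\,Q(\alpha_j,x)\quad\text{for all } x\in L.
\]
The vectors $\alpha_i,\beta_{ij}$ are linearly independent. Extending them to a basis of $\RR^m$ gives \eqref{it:frame}. Then \eqref{it:graph} and \eqref{it:def} hold for large $B$.
\end{proof}

Near the origin, the quadratic $y-Q(x)$ restricts to $\M$ as a cubic to leading order, and the linear condition $y=\text{constant}$ cuts out approximately a quadric. We will use these to reproduce a cubic optimization problem on a sphere. Some care is needed to ensure that distant parts of $\M$ do not interfere.

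\begin{proposition}\label{prop:cube}
If $\M$ is $k$-curved, then $\M$ emulates the $k$-cube.
\end{proposition}
\begin{proof}
Use the coordinates of Lemma~\ref{lem:adapted}. For small $\eps>0$ define affine functions $u,w,w',t$ on $\RR^n$ by $x=(\eps^2u,\eps^3w,\eps^4w')$ and $y=\eps^4t$, and consider the quadratic
\begin{equation}\label{eq:peps}
p_\eps\coloneqq\frac{(t-k)^2}{\eps}+\frac{4Q(x)-4y+\norm z^2}{\eps^7}+2\norm w^2+\norm{w'}^2+k^2-k.
\end{equation}
Implied constants below depend only on $n$ and $B$. We claim:
\begin{enumerate}[\upshape (a)]
\item\label{it:a} for each $s\in\{-1,1\}^k$ there is a point of $\M$ with $u=s$ and $p_\eps=O(\eps)$;
\item\label{it:b} every point of $\M$ with $p_\eps\le1+\norm u^2$ satisfies $p_\eps\ge\sum_i(u_i^2-1)^2-O(\sqrt\eps)$.
\end{enumerate}

For \eqref{it:a}, take the point of the graph with $u=s$, $w_{ij}=s_is_j$, and $w'=0$. There $t=k+O(\eps)$, $z=O(\eps^4)$, and $y-Q(x)=\binom k2\eps^7+O(\eps^8)$. Hence $p_\eps=-4\binom k2+2\binom k2+k^2-k+O(\eps)=O(\eps)$.

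For \eqref{it:b}, fix a point of $\M$ with $p_\eps\le1+\norm u^2$. We first show that it lies on the graph. By Lemma~\ref{lem:adapted}\eqref{it:def},
\begin{equation}\label{eq:Qlower}
Q(x)\ge\frac{\norm x^2}{2B}-O\bigl(\eps^8\norm{w'}^2\bigr).
\end{equation}
Also $4y/\eps^7=4t/\eps^3\le(t-k)^2/(2\eps)+O(\eps^{-5})$. Therefore
\[
1+\frac{\norm x^2}{\eps^4}\ge p_\eps\ge\frac{(t-k)^2}{2\eps}+\frac{2\norm x^2/B+\norm z^2}{\eps^7}-O(\eps^{-5}).
\]
It follows that $x=O(\eps)$, $z=O(\eps)$, and $y=O(\eps^2)$. So $y=f(x)$ by Lemma~\ref{lem:adapted}\eqref{it:graph}.

Next we show that $\hat x\coloneqq x/\eps^2=(u,\eps w,\eps^2w')$ is bounded. Since $y-Q(x)=O(\norm x^3)$, multiplying $p_\eps\le1+\norm u^2$ by $\eps$ gives
\begin{equation}\label{eq:step2}
(t-k)^2+\eps\bigl(\norm w^2+\norm{w'}^2\bigr)=O\bigl(1+\norm{\hat x}^3\bigr).
\end{equation}
By \eqref{eq:Qlower}, \eqref{eq:step2}, and $\eps^2\norm{\hat x}=O(\eps)$,
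\[
t=Q(\hat x)+O\bigl(\eps^2\norm{\hat x}^3\bigr)\ge\frac{\norm{\hat x}^2}{2B}-O\bigl(\eps^4\norm{w'}^2+\eps^2\norm{\hat x}^3\bigr)\ge\frac{\norm{\hat x}^2}{4B}-O(1).
\]
With \eqref{eq:step2} this gives $\norm{\hat x}^4=O(1+\norm{\hat x}^3)$. So $\hat x=O(1)$, and in particular $u=O(1)$.

Finally put $\Theta=1+\norm w^2+\norm{w'}^2$. Expanding $C(\hat x)$ and using Lemma~\ref{lem:adapted}\eqref{it:frame},
\[
\frac{y-Q(x)}{\eps^7}=\frac{C(\hat x)}{\eps}+O(\eps)=\sum_{i<j}w_{ij}u_iu_j+O(\eps\Theta),
\]
and so
\[
p_\eps\ge\frac{(t-k)^2}{\eps}+2\sum_{i<j}(w_{ij}-u_iu_j)^2+\norm{w'}^2+\Bigl[k^2-k-2\sum_{i<j}u_i^2u_j^2\Bigr]-O(\eps\Theta).
\]
As $p_\eps$ is bounded above, we get $\Theta=O(1)$ and $t=k+O(\sqrt\eps)$. Since $t=\norm u^2+O(\eps)$, we have $\norm u^2=k+O(\sqrt\eps)$. The term in brackets is then
\[
\norm u^4-2\norm u^2+k-2\sum_{i<j}u_i^2u_j^2+O(\sqrt\eps)=\sum_i(u_i^2-1)^2+O(\sqrt\eps),
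\]
which proves \eqref{it:b}.

Let $g$ be as in Definition~\ref{def:cube} and let $g_*$ be its minimum on the cube. There is a number $A=O(k^2)$, independent of $g$, such that $\lvert g(u)\rvert+\lvert g_*\rvert\le A(1+\norm u^2)$ and $\lvert g(u)-g(s)\rvert\le A(\norm{u-s}+\norm{u-s}^2)$ for all vertices $s$. Take $\pi=u$ and $p=\lambda p_\eps$ with $\lambda\ge2A$. By \eqref{it:a}, $\inf_\M(p+g\circ\pi)\le g_*+O(\lambda\eps)$. At a point with $p_\eps>1+\norm u^2$ we have $p+g(u)\ge g_*$. At any other point of $\M$, let $s$ be a vertex nearest to $u$. Then $\sum_i(u_i^2-1)^2\ge\norm{u-s}^2$, and \eqref{it:b} gives
\[
p+g(u)\ge g(s)+\frac\lambda2\norm{u-s}^2-A\norm{u-s}-O(\lambda\sqrt\eps)\ge g_*-\frac{A^2}{2\lambda}-O(\lambda\sqrt\eps).
\]
Choosing first $\lambda$ large and then $\eps$ small gives \eqref{eq:emulate}.
\end{proof}

Two features of this proof will be used in Section~\ref{sec:np}. All implied constants are polynomial in $nB$, so one may take $\eps=(\eta/nB)^{c_0}$ for an absolute constant $c_0$. Also, the identities in Lemma~\ref{lem:adapted}\eqref{it:frame} are used only where $u=O(1)$, and it suffices that they hold up to an error of $\eps^2$ in each coefficient.

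\section{Quadrics tangent to a manifold that is not curved}\label{sec:quad}

We now turn to varieties that are not $k$-curved. The failure of Definition~\ref{def:curved} is a condition on the third-order jet at each point, and our task is to integrate it.

\begin{lemma}\label{lem:slice}
Let $C$ be a cubic form on $V=\CC^m$. Suppose that the forms $C(v_i,v_j,\cdot\,)$, $i\le j$, are linearly dependent for every $v=(v_1,\dots,v_K)\in V^K$. Then $C$ vanishes on a subspace of codimension at most $2J$.
\end{lemma}
\begin{proof}
For $\omega=(\omega_{ij})_{i\le j}\in\CC^J$ let $\Phi_\omega(v)=\sum_{i\le j}\omega_{ij}C(v_i,v_j,\cdot\,)\in V^*$. The variety of pairs $(v,[\omega])\in V^K\times\PP^{J-1}$ with $\Phi_\omega(v)=0$ projects onto $V^K$. So for some $\omega\ne0$, the zero set of $\Phi=\Phi_\omega$ has a component of codimension less than $J$. Let $v$ be a nonsingular point of this component and $T$ its tangent space. The differential $d\Phi_v$ vanishes on $T$, so its image $F\subseteq V^*$ has dimension less than $J$.

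Every $\dot v\in T$ is tangent to a curve $v+\eps\dot v+\eps^2\ddot v+\cdots$ on which $\Phi$ vanishes. The coefficient of $\eps^2$ gives $\Phi(\dot v)=-d\Phi_v(\ddot v)\in F$. Choose $t\in\CC^K$ with $\sum\omega_{ij}t_it_j\ne0$. The vectors $x$ with $(t_1x,\dots,t_Kx)\in T$ form a subspace of codimension less than $J$, and they satisfy $C(x,x,\cdot\,)\in F$. Hence $C$ vanishes on the intersection of this subspace with the annihilator of $F$.
\end{proof}

\begin{lemma}[Bre\v{s}ar--\v{S}emrl]\label{lem:lld}
Let $\sigma^1,\dots,\sigma^r$ be linear maps between two complex vector spaces of finite dimension, all of whose nontrivial linear combinations have rank at least $r$. Then $\sigma^1(\xi),\dots,\sigma^r(\xi)$ are linearly independent for a generic $\xi$.
\end{lemma}
\begin{proof}
Choose $\xi$ so that $F=\spn\{\sigma^i(\xi)\}$ has maximal dimension, and suppose that a nontrivial combination $\sigma$ vanishes at $\xi$. Then $\dim F<r$, so $\sigma(\zeta)\notin F$ for some $\zeta$. For small $\eps\ne0$, the span of the $\sigma^i(\xi+\eps\zeta)$ contains $\sigma(\zeta)$ and a small perturbation of a basis of $F$. This contradicts maximality.
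\end{proof}

The next lemma is the heart of the matter. It is essential that its bounds are polynomial in $r$ and do not involve the dimensions of $Y$ and $V$.

\begin{lemma}[Rank rigidity]\label{lem:rigid}
Let $r\ge1$, let $Y$ be a connected complex manifold, $V$ a complex vector space of finite dimension, and $H:Y\to\Sym^2(V^*)$ holomorphic. Let $U\subseteq Y\times V$ be a holomorphic subbundle of corank at most $r$ such that
\[
\mathcal{S}_a\coloneqq\bigl\{(\xi H)|_{U_a}:\xi\in\TT_aY\bigr\}
\]
has dimension at most $r$ for every $a\in Y$. Then there is a nonempty locally closed submanifold $Y'\subseteq Y$ of codimension at most $10r^3$ with
\begin{equation}\label{eq:rank}
\rank\bigl(H(a)-H(b)\bigr)\le2r
\end{equation}
for all $a,b\in Y'$.
\end{lemma}
\begin{proof}
We will pass freely to connected open subsets. For $\ell$ in the annihilator $U_a^\perp\subseteq V^*$ define
\[
\sigma_\ell:\TT_aY\to U_a^*,\qquad \sigma_\ell(\xi)=(\xi\tilde\ell)|_{U_a},
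\]
where $\tilde\ell$ is a local section of $U^\perp$ through $\ell$. This does not depend on the choice of $\tilde\ell$. Put $\rho=4r^2+4r$.

\emph{Step 1: We may assume that $\rank\sigma_\ell\ge\rho$ for all $\ell\ne0$.} The pairs $(a,[\ell])$ with $\rank\sigma_\ell<\rho$ form an analytic subset of the projective bundle $\PP(U^\perp)$, and its image in $Y$ is analytic. If the image is a proper subset, we delete it and stop. Otherwise, by Sard's theorem, over some open set there is a nowhere vanishing holomorphic section $\ell$ of $U^\perp$ with $\rank\sigma_\ell<\rho$. The map $\ell:Y\to V^*$ then has rank less than $\rho+r$. Restrict to an open set where this rank is constant, and replace $Y$ by a fiber of $\ell$. Now $\ell$ is constant, and we replace $V$ by $\ker\ell$ and $H$ by its restriction to $\ker\ell$. The hypotheses persist and the corank of $U$ drops by one.

This process stops after $j_0\le r$ rounds, with $U$ of corank $r'\le r-j_0$. Choose a local frame $\ell^1,\dots,\ell^{r'}$ of $U^\perp$ and holomorphic $V$-valued functions $e_1,\dots,e_{r'}$ with $\ell^i(e_j)=\delta_{ij}$. Define $U^*$-valued one-forms by
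\[
\sigma^i\coloneqq\sigma_{\ell^i},\qquad\tau_i(\xi)\coloneqq(\xi H)(e_i,\cdot\,)|_U.
\]
Let $\mathcal{D}_a$ be the kernel of $\xi\mapsto(\xi H)|_{U_a}$. On an open set, $\mathcal{D}$ is a distribution of corank at most $r$. Applying Lemma~\ref{lem:lld} to the maps $\sigma^i:\mathcal{D}_a\to U_a^*/E$ gives the following.
\begin{enumerate}
\item[$(*)$] If $E\subseteq U_a^*$ has dimension at most $4r^2+2r$, then $\sigma^1(\xi),\dots,\sigma^{r'}(\xi)$ are linearly independent modulo $E$ for a generic $\xi\in\mathcal{D}_a$.
\end{enumerate}

\emph{Step 2: The distribution $\mathcal{D}$ is integrable.} Let $\xi,\zeta$ be vector fields in $\mathcal{D}$ and $u$ a section of $U$. Differentiating $\ell^i(u)=0$ gives $\xi u\equiv-\sum_i\sigma^i(\xi)(u)\,e_i$ modulo $U$. Differentiating $(\zeta H)(u,u)=0$ along $\xi$ then gives $(\xi\zeta H)|_U=2\sum_i\sigma^i(\xi)\tau_i(\zeta)$. Hence, as quadratic forms on $U$,
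\begin{equation}\label{eq:bracket}
([\xi,\zeta]H)|_U=2\sum_{i}\bigl(\sigma^i(\xi)\tau_i(\zeta)-\sigma^i(\zeta)\tau_i(\xi)\bigr).
\end{equation}
At a point $a$, the left side lies in $\mathcal{S}_a$. The right side has rank at most $4r$ and depends only on the values of $\xi$ and $\zeta$ at $a$.

Let $E\subseteq U_a^*$ be the sum of the images of those elements of $\mathcal{S}_a$, viewed as maps $U_a\to U_a^*$, that have rank at most $4r$. At most $r$ of these elements span all of them, so $\dim E\le4r^2$. The form \eqref{eq:bracket} is a polynomial in the elements of $E$, and it also lies in the ideal generated by the $2r'$ linear forms $\sigma^i(\xi),\sigma^i(\zeta)$. By two applications of $(*)$, these linear forms are independent modulo $E$ for generic $\xi,\zeta\in\mathcal{D}_a$. So \eqref{eq:bracket} vanishes for generic $\xi,\zeta$, and hence for all. Thus $[\xi,\zeta]\in\mathcal{D}$. Let $Y'$ be a connected local leaf of $\mathcal{D}$.

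\emph{Step 3: The form $H$ is constant on $Y'$ up to low rank.} For all $\xi,\zeta\in\mathcal{D}_a$ we now have
\begin{equation}\label{eq:cartan}
\sum_i\sigma^i(\zeta)\tau_i(\xi)=\sum_i\sigma^i(\xi)\tau_i(\zeta).
\end{equation}
Fix a generic $\xi$. By $(*)$, choose $\zeta$ so that the $\sigma^i(\zeta)$ are independent modulo the span of all $\sigma^j(\xi)$ and $\tau_j(\xi)$. Reducing \eqref{eq:cartan} modulo the ideal generated by the $\sigma^j(\xi)$ shows that $\tau_i(\xi)=\sum_j\theta_{ij}(\xi)\sigma^j(\xi)$ for unique scalars $\theta_{ij}(\xi)$. Substitute this into \eqref{eq:cartan} for a generic pair $\xi,\zeta$ and compare the coefficients of $\sigma^i(\zeta)\sigma^j(\xi)$ to get $\theta_{ij}(\xi)=\theta_{ji}(\zeta)$. So the matrix $\theta$ is symmetric and independent of $\xi$, and $\tau_i=\sum_j\theta_{ij}\sigma^j$ on all of $\mathcal{D}_a$. Being the unique solution of this linear system, $\theta$ is holomorphic in $a$.

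Put $H_0=H-\sum_{i,j}\theta_{ij}\,\ell^i\otimes\ell^j$. For $\xi$ tangent to $Y'$ we have $(\xi H_0)|_U=0$ and
\[
(\xi H_0)(e_i,\cdot\,)|_U=\tau_i(\xi)-\sum_j\theta_{ij}\sigma^j(\xi)=0.
\]
So $\xi H_0=\sum_{i,j}\mu_{ij}(\xi)\,\ell^i\otimes\ell^j$ for some one-forms $\mu_{ij}$ on $Y'$. Evaluating $\xi\zeta H_0-\zeta\xi H_0=[\xi,\zeta]H_0$ on $(e_i,u)$ with $u\in U$ gives
\[
\sum_j\mu_{ij}(\zeta)\sigma^j(\xi)=\sum_j\mu_{ij}(\xi)\sigma^j(\zeta).
\]
By $(*)$ this forces $\mu_{ij}=0$. Hence $H_0$ is constant on $Y'$, and $H(a)-H(b)$ has rank at most $2r'$ for $a,b\in Y'$.

Restriction to a hyperplane lowers the rank of a quadratic form by at most two. So on the original $V$ the rank is at most $2r'+2j_0\le2r$. The codimension of $Y'$ in the original $Y$ is at most $r(\rho+r)+r\le10r^3$.
\end{proof}

\begin{corollary}\label{cor:hessian}
Suppose that $\M$ is not $k$-curved. Fix linear coordinates and put $r=4J$. Then every nonempty Euclidean open set of regular points of $\MC$ contains a submanifold of codimension at most $10r^3$ on which the Hessian $H$ satisfies \eqref{eq:rank}.
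\end{corollary}
\begin{proof}
If $\rank H<2(K+J)\le r$ everywhere, there is nothing to prove. Otherwise, Lemma~\ref{lem:slice} shows that at a generic point $a$ the cubic $C$ vanishes on a subspace $U_a\subseteq\CC^m$ of codimension $\min(r,m)$. The pairs $(a,U_a)$ with this property form an algebraic variety, so on some open subset of the given set we may choose $U_a$ holomorphically. In the coordinates $x$ we have $\xi H=6C(\xi,\cdot\,,\cdot\,)$, which vanishes on $U_a$ when $\xi\in U_a$. So $\dim\mathcal{S}_a\le r$ and Lemma~\ref{lem:rigid} applies.
\end{proof}

We will next pass from these local submanifolds to an algebraic family of quadrics of controlled degree. We need four standard facts about an affine variety $Z$ of dimension at most $e$ and degree at most $\Delta$. The first two follow from B\'ezout's inequality \cite{Heintz}, and the third is in \cite{Mumford}.
\begin{enumerate}[\upshape (D1)]
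\item The common zeros on $Z$ of any number of polynomials of degree at most $D$ form a variety of degree at most $\Delta D^e$.
\item The closure of the image of $Z$ under a rational map of degree at most $D$ has degree at most $\Delta D^e$.
\item If $Z$ is irreducible, its tangent space at any nonsingular point is cut out by the differentials of the polynomials of degree at most $\Delta$ that vanish on $Z$.
\item If $Z$ is irreducible, its codimension in its affine span is less than $\Delta$.
\end{enumerate}
Let $\mathcal{P}$ be the vector space of quadratics on $\CC^m$.

\begin{theorem}[Envelope of quadrics]\label{thm:envelope}
Suppose that $\M$ has presentation degree $d$ and is not $k$-curved. Fix linear coordinates and a nonempty Zariski open set $X^\circ\subseteq\MC$ of regular points. Then there is an irreducible variety $\mathcal{Q}\subseteq\mathcal{P}$ with
\[
\dim\mathcal{Q}=O(k^{24}),\qquad\deg\mathcal{Q}\le(nd)^{O(k^{24})},
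\]
such that for a generic $a\in X^\circ$ there is a nonsingular point $P\in\mathcal{Q}$ satisfying:
\begin{enumerate}[\upshape (i)]
\item\label{it:tangent} $P(x(a))=f(a)$, $\nabla P(x(a))=\nabla f(a)$, and $\nabla^2P=H(b)$ for some $b\in X^\circ$;
\item\label{it:envelope} $\dot P(x(a))=0$ for every $\dot P\in\TT_P\mathcal{Q}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Let $\varphi:Y\dashrightarrow\MC$ be a presentation. Cutting $Y$ by a generic affine subspace, we may assume that $\dim Y=m$. By (D4) we may also assume that $Y$ has codimension less than $d$. We regard $x,f,\nabla f,H$ as rational functions on $Y$. By (D3) and Cramer's rule, $Y$ has a basis of rational vector fields of degree at most $d^2$. Inverting the Jacobian of $x$ in this basis shows that the vector fields $\partial/\partial x_i$ have degree $O(nd^2)$. So $(x,f,\nabla f,H)$ is a rational map of degree $D=O(nd^2)$. Let $Y^\circ\subseteq Y$ be a nonempty nonsingular Zariski open set on which its denominator does not vanish and $\varphi$ is a local isomorphism into $X^\circ$.

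Put $r=4J$ and $l=\min(m,10r^3)$. By Corollary~\ref{cor:hessian}, the points $a\in Y^\circ$ for which the variety of all $b\in Y^\circ$ satisfying \eqref{eq:rank} has dimension at least $m-l$ form a dense set. This set is constructible, so it contains a generic $a$. Let $Y_1$ be the intersection of $Y^\circ$ with a generic affine subspace of codimension $m-l$. Then $Y_1$ has dimension $l$ and degree at most $d$, and
\[
S\coloneqq\bigl\{(a,b)\in Y^\circ\times Y_1:\rank\bigl(H(a)-H(b)\bigr)\le2r\bigr\}
\]
dominates $Y^\circ$. Let $\Gamma$ be an irreducible component of $S$ that dominates $Y^\circ$. Define $\gamma:\Gamma\to\mathcal{P}$ by
\[
\gamma(a,b)(t)=f(a)+\nabla f(a)^\tp\bigl(t-x(a)\bigr)+\tfrac12\bigl(t-x(a)\bigr)^\tp H(b)\bigl(t-x(a)\bigr),
\]
and let $\mathcal{Q}$ be the closure of its image. For a tangent vector $(\dot a,\dot b)$ to $\Gamma$, with $\dot x=dx(\dot a)$, differentiation gives
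\begin{equation}\label{eq:dgamma}
d\gamma(\dot a,\dot b)(t)=\dot x^\tp\bigl(H(a)-H(b)\bigr)\bigl(t-x(a)\bigr)+\tfrac12\bigl(t-x(a)\bigr)^\tp(\dot bH)\bigl(t-x(a)\bigr).
\end{equation}
At a generic point of $\Gamma$, the quadratic $P=\gamma(a,b)$ is a nonsingular point of $\mathcal{Q}$ and $d\gamma$ maps onto $\TT_P\mathcal{Q}$. So \eqref{it:tangent} holds by construction and \eqref{it:envelope} holds by \eqref{eq:dgamma}. The subspace $\dot b=0$ has codimension at most $l$, and on it \eqref{eq:dgamma} has rank at most $2r$. Hence
\[
e\coloneqq\dim\mathcal{Q}\le l+2r=O(k^{24}).
\]

It remains to bound the degree. Take a generic point $(a,b)\in\Gamma$. It lies on no other component of $S$, and $\Gamma\to Y^\circ$ is a submersion there. Choose $e$ tangent vectors to $\Gamma$ that $d\gamma$ maps to a basis of $\TT_P\mathcal{Q}$. Choose an affine subspace through $a$, transversal to $Y$ at $a$, whose intersection with $\TT_aY$ has dimension $\min(e,m)$ and contains the projections of these vectors. Let $Y_2$ be the component through $a$ of its intersection with $Y^\circ$. Then $S\cap(Y_2\times Y_1)$ has a component through $(a,b)$ that lies in $\Gamma$ and dominates $\mathcal{Q}$. Now $Y_2\times Y_1$ has dimension at most $e+l$ and degree at most $d^2$, the minors defining $S$ have degree $O(nD)$, and $\gamma$ has degree $O(D)$. By (D1) and (D2), $\deg\mathcal{Q}\le(nd)^{O(e+l)}$.
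\end{proof}

Thus, unless $\M$ emulates the $k$-cube, its generic projection to a hypersurface in $\CC^{m+1}$ is an envelope of a family of quadrics with $O(k^{24})$ parameters. This number depends on neither $n$ nor $d$.

\section{Euclidean distance degree and cube number}\label{sec:count}

For $0\le i\le m$, let $s_i$ be the number of stationary points of a generic linear function on the intersection of $\MC$ with $i$ generic affine hyperplanes. Let $\mathcal{N}\subseteq\PP^n\times\PP^n$ be the closure of the set of pairs $(a,\xi)\in\CC^n\times\CC^n$ with $a$ a nonsingular point of $\MC$ and $\xi$ conormal to $\MC$ at $a$. By \cite[Theorem~1.4]{MRWW}, which holds for every irreducible affine variety, the class of $\mathcal{N}$ is $\sum_{i=0}^ms_i[\PP^i\times\PP^{n-i}]$.

The stationary points of a generic quadratic $q$ give transversal intersection points of $\mathcal{N}$ with the graph of $\nabla q$. This graph is a translate of the diagonal, and transversal intersections persist when it is moved to a nearby generic translate. Hence
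\begin{equation}\label{eq:sum}
\gED(\M)\le s_0+\dots+s_m.
\end{equation}

\begin{proposition}\label{prop:upper}
There is an absolute constant $c$ such that if $\M$ has presentation degree $d$ and is not $k$-curved, then $\gED(\M)\le(nd)^{ck^{48}}$.
\end{proposition}
\begin{proof}
By \eqref{eq:sum} it suffices to bound each $s_i$, and we may assume that $s_i>0$. Choose generic linear coordinates $(x,y,z)$ and a generic $\lambda\in\CC^m$. Then $s_i$ is the number of stationary points of $\ell=y-\sum_{j>i}\lambda_jx_j$ on the section $x_1=\lambda_1,\dots,x_i=\lambda_i$. These finitely many points are regular, since $x_{i+1},\dots,x_m$ may be chosen generically after the section and $\ell$. So they form the fiber over $\lambda$ of the map
\[
\Psi=\Bigl(x_1,\dots,x_i,\frac{\partial f}{\partial x_{i+1}},\dots,\frac{\partial f}{\partial x_m}\Bigr)
\]
from the regular points to $\CC^m$. In particular $\Psi$ is dominant. Its Jacobian determinant is that of the lower right $(m-i)\times(m-i)$ block of $H$, so this block is invertible on a nonempty Zariski open set $X^\circ$. Note that a generic fiber of $\Psi$ avoids any given proper subvariety of $\MC$.

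We first show that $\ell$ takes distinct values at the points of $\Psi^{-1}(\lambda)$. For a local inverse $a(\lambda)$ of $\Psi$, put
\[
\psi(\lambda)=f(a(\lambda))-\sum_{j>i}\lambda_jx_j(a(\lambda)).
\]
Then $\partial\psi/\partial\lambda_j=-x_j(a(\lambda))$ for $j>i$. So the function $\psi$ determines $x(a(\lambda))$, and then $y(a(\lambda))$. As the generic projection $(x,y)$ is birational on $\MC$, different local inverses give different functions $\psi$. These have different values at a generic $\lambda$.

Now let $\mathcal{Q}$ be as in Theorem~\ref{thm:envelope}, of dimension $e$ and degree $\Delta$. Suppose that the Hessian of $P\in\mathcal{P}$ has an invertible lower right block. Then $P(t)-\sum_{j>i}\lambda_jt_j$ has a unique stationary point $t_P$ on the affine subspace $t_1=\lambda_1,\dots,t_i=\lambda_i$. Let $F_\lambda(P)$ be its value there. The function $F_\lambda$ is rational of degree at most $m+1$, and by stationarity of $t_P$ its differential at $P$ is
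\[
dF_\lambda(\dot P)=\dot P(t_P).
\]
Let $a\in\Psi^{-1}(\lambda)$ and let $P\in\mathcal{Q}$ be the quadratic given by Theorem~\ref{thm:envelope}. By \eqref{it:tangent}, $F_\lambda$ is defined at $P$, with $t_P=x(a)$ and $F_\lambda(P)=\ell(a)$. By \eqref{it:envelope}, $P$ is a stationary point of $F_\lambda$ on $\mathcal{Q}$. So $F_\lambda$ has at least $s_i$ distinct stationary values on the nonsingular locus of $\mathcal{Q}$.

By (D3), its stationary points there are cut out by minors of degree $O(n^2\Delta)$. By (D1), they form at most $\Delta\cdot O(n^2\Delta)^e$ irreducible components, and $F_\lambda$ is constant on each. Since $e=O(k^{24})$ and $\Delta\le(nd)^{O(k^{24})}$, we get $s_i\le(nd)^{O(k^{48})}$.
\end{proof}

The bound in the other direction is elementary.

\begin{proposition}\label{prop:lower}
If $\M$ is nonsingular and emulates the $k$-cube, then $\gED(\M)\ge2^k$.
\end{proposition}
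\begin{proof}
The case $k=0$ holds because a positive definite quadratic attains its minimum on $\M$. Let $k\ge1$. Take $p,\pi$ as in Definition~\ref{def:cube} with $\eta=1/(7k)$, and write $u=\pi$ and $\hat p=p+\eta$. Applying \eqref{eq:emulate} to $g=\pm(u_i^2-1)$ gives $\hat p\ge\lvert u_i^2-1\rvert$ on $\M$. So $\hat p\ge0$ and $\lvert u_i\rvert\le1+\hat p/2$ on $\M$, and $\hat p\ge1$ wherever some $u_i$ vanishes.

For $s\in\{-1,1\}^k$, applying \eqref{eq:emulate} to $g=\frac1k\sum_i(1-s_iu_i)$ gives a point $a_s\in\M$ at which
\[
\hat p+\frac1k\sum_i(1-s_iu_i)\le3\eta.
\]
Each term $1-s_iu_i$ is at least $-\hat p/2$. So at $a_s$ we have $\hat p\le6\eta<1$ and $s_iu_i\ge1-3k\eta>0$ for all $i$.

Let $\delta>0$ be small and let $q$ be any quadratic sufficiently close to $\hat p(X)+\delta(1+\norm X^2)$. Then $q$ is proper on $\M$, $q\ge\hat p$, and $q(a_s)<1$ for all $s$. So $q$ attains its minimum over $\{a\in\M:s_iu_i(a)\ge0\text{ for all }i\}$ at a point where all these inequalities are strict. Thus every quadratic in a nonempty open set has at least $2^k$ stationary points.
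\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every irreducible real variety $\M\subseteq\RR^n$ with presentation degree $d$ satisfies
\[
\ED(\M)\le\gED(\M)\le(nd)^{c(\kappa(\M)+1)^{48}}.
\]
If $\M$ is nonsingular, then also $\gED(\M)\ge2^{\kappa(\M)}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cube}, $\M$ is not $(\kappa(\M)+1)$-curved. Now apply \eqref{eq:edged} and Propositions~\ref{prop:upper} and \ref{prop:lower}.
\end{proof}

Taking logarithms gives an exact criterion at two natural scales.

\begin{corollary}\label{cor:scales}
Let $\M_\nu$ be nonsingular varieties whose ambient dimensions and presentation degrees are at most $\poly(\nu)$. Then
\begin{align*}
\gED(\M_\nu)\ge2^{\nu^{\Omega(1)}}\quad&\Longleftrightarrow\quad\kappa(\M_\nu)\ge\nu^{\Omega(1)},\\
\gED(\M_\nu)\le2^{(\log\nu)^{O(1)}}\quad&\Longleftrightarrow\quad\kappa(\M_\nu)\le(\log\nu)^{O(1)}.
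\end{align*}
\end{corollary}

\section{NP-hardness of quadratic optimization}\label{sec:np}

Theorem~\ref{thm:main} provides reductions from max-cut with real coefficients. For an explicit family we now show that they may be found efficiently, with rational coefficients of polynomial length.

\begin{theorem}\label{thm:np}
Let $\M_\nu$ be an explicit family. Suppose that for some $\delta>0$ and all large $\nu$ we have $\ED(\M_\nu)\ge2^{\nu^\delta}$, or merely $\gED(\M_\nu)\ge2^{\nu^\delta}$. Then the following problem is NP-hard under randomized reductions that never err and run in expected polynomial time: given $\nu$ in unary and a rational quadratic $q$, compute $\inf_{\M_\nu}q$ to within $1/4$.
\end{theorem}
\begin{proof}
Let $G$ be a graph with $k$ vertices and edge set $E$. As $n$ and $d$ are at most $\poly(\nu)$, we may choose $\nu\ge k$, polynomial in $k$, with $\gED(\M_\nu)>(nd)^{ck^{48}}$. By Proposition~\ref{prop:upper}, $\M=\M_\nu$ is $k$-curved. We will carry out the construction of Section~\ref{sec:cube} in rational arithmetic. Call a quantity \emph{moderate} if it is at most $2^{\poly(\nu)}$.

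Choose at random an integer parameter for $\varphi$, giving a point $a\in\M$, an integer matrix of linear coordinates, and integer vectors $v_i,v'_l$. We require that $\varphi_0\ne0$, that the coordinate matrix be invertible, that some $n-m$ of the defining equations have an invertible Jacobian with respect to $(y,z)$ at $a$, that $\rank H(a)\ge2(K+J)$, and that \eqref{eq:matrix} be invertible. The third condition makes $a$ a regular point, near which these $n-m$ equations define $\M$. By implicit differentiation, $Q$ and $C$ are rational functions of the random data of degree $\poly(\nu)$. They can be evaluated in polynomial time, since derivatives of order at most three of the equations may be found by interpolation.

Since $\M$ is $k$-curved, all the conditions hold outside a hypersurface of degree $\poly(\nu)$. By the Schwartz--Zippel lemma \cite{Schwartz}, they hold with probability at least $1/2$ for integers drawn from a range of polynomial size. They can be checked exactly, so we repeat until they hold.

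The inverse Jacobian at $a$ is moderate, and so are the derivatives of the equations on the complex unit ball about $a$. By the implicit function theorem and Cauchy's estimates, Lemma~\ref{lem:adapted}\eqref{it:graph} holds with a moderate $B$ once we translate $a$ to the origin and subtract the linear parts. Diagonalize $Q$ over $\mathbb{Q}$ to find a basis of a definite subspace of dimension $K+J$. On the line from this basis to the sampled vectors $v_i,v'_l$, the determinant of \eqref{eq:matrix} is a nonzero polynomial of degree at most $3J$. Trying $3J+1$ points on this line that are $2^{-\poly(\nu)}$-close to the basis gives rational bases of polynomial length for $L$ and $W$. In particular, the inverses of \eqref{eq:matrix} and of the Gram matrix of $Q$ on $L\oplus W$ are moderate.

The proof of Lemma~\ref{lem:birch} consists of solving homogeneous linear systems, normalizing, and locating zeros of odd functions on circles. We solve each system exactly for the rational vectors already chosen, locate the zeros by bisection, and round the normalized vectors within $L$. All these vectors are moderate, so each required equation holds up to a moderate multiple of the rounding error. We then solve for $\beta_{ij}\in W$ exactly. On $L\oplus W$, the functionals
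\[
(x,x')\mapsto Q(\alpha_i,x),\qquad(x,x')\mapsto6C(x',\alpha_i,\alpha_j)
\]
are moderate, and they are dual to the $\alpha_i,\beta_{ij}$ up to a small error. So these vectors extend to a rational basis of $\RR^m$ whose matrix and inverse matrix are moderate.

We have thus obtained rational coordinates in which \eqref{it:graph} and \eqref{it:def} of Lemma~\ref{lem:adapted} hold with a moderate $B$ that does not depend on the working precision. Take $\eta=1/4$ and $\eps=2^{-\poly(\nu)}$ as in the remarks after Proposition~\ref{prop:cube}. Then choose the precision, still of polynomially many bits, so that \eqref{it:frame} holds to within $\eps^2$. For a suitable integer $\lambda=\poly(k)$, the rational quadratic
\[
q=\lambda p_\eps+\sum_{\{i,j\}\in E}u_iu_j
\]
has polynomial length, and $\inf_\M q$ is within $1/4$ of $\lvert E\rvert-2\operatorname{maxcut}(G)$. An approximation of $\inf_\M q$ to within $1/4$ therefore determines $\operatorname{maxcut}(G)$.
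\end{proof}

So a computation of Euclidean distance degree is now in itself a proof of hardness. This applies, for example, to the values $\binom\nu k$ and $2^k$ found in \cite{LLY25} when $k=\lfloor\nu/2\rfloor$, and to the value $\nu2^{\nu-1}$ for the special linear group in \cite{BD}. A lower bound is enough, and topology provides one.

\begin{corollary}[Hardness from Betti numbers]\label{cor:betti}
Let $\M_\nu$ be an explicit family of nonsingular varieties. If the sum of the mod~$2$ Betti numbers of $\M_\nu$ is at least $2^{\nu^\delta}$ for some $\delta>0$ and all large $\nu$, then quadratic optimization over $\M_\nu$ is NP-hard in the sense of Theorem~\ref{thm:np}.
\end{corollary}
\begin{proof}
For a generic real $A$, the function $\delta_A$ is a proper Morse function on $\M_\nu$ with at most $\ED(\M_\nu)$ critical points. By the Morse inequalities \cite{Milnor}, $\ED(\M_\nu)\ge2^{\nu^\delta}$.
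\end{proof}

The sums of the mod~$2$ Betti numbers of $\Gr(k,\RR^\nu)$ and $\V(k,\RR^\nu)$ are $\binom\nu k$ and $2^k$. So for $\nu^\delta\le k\le\nu-\nu^\delta$, quadratic optimization is hard over \emph{every} explicit nonsingular model of these manifolds, equivariant or not, and even over every explicit nonsingular family homotopy equivalent to them. The results of \cite{LLY24, LLT} allow a wider range of $k$ but concern the known matrix models. In the same range, the corollary covers every explicit nonsingular model of the symplectic Grassmann and Stiefel manifolds. These are homotopy equivalent to the complex Grassmann and Stiefel manifolds, whose Betti numbers have the same sums.

\section{Conclusion}

Up to a polynomial and a factor of $\log(nd)$, the logarithm of the generic Euclidean distance degree of a manifold is the number of Boolean variables that quadratic optimization over it can encode. Quadratic objectives are the natural setting for such a statement. Linear objectives and $\delta_A$ are easy to minimize on the manifolds in \cite{LLY25} despite their large Euclidean distance degrees. Cubic objectives are already hard on the unit sphere in $\RR^n$ \cite{Nesterov}, for which $\gED=2n$. We also note that a small $\ED(\M)$ is no guarantee of tractability. The projection matrix model of $\Gr(1,\RR^\nu)$ has Euclidean distance degree $\nu$, and quadratic optimization over it is NP-hard \cite{LLY24}. This is why the two-sided bound \eqref{eq:main} is stated for $\gED$.

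We leave two questions open. The first is whether the exponent $48$ can be lowered to $1$, as the Sauer--Shelah lemma would suggest. The second concerns the size of the numbers in our reduction, which have polynomial length but may be exponentially large. It would be useful to know what additional metric assumptions on $\M$ would give strong NP-hardness.

\end{document}
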